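# WHEN UNIQUENESS IMPLIES EXISTENCE FOR QUASI-VARIATIONAL INEQUALITIES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We study quasi-variational inequalities, without compactness, for all operators whose ratio of monotonicity constant to Lipschitz constant exceeds $k$. For regular constraints with nonempty closed feasible set, and $k<\sqrt8/3$, an angle condition on the normal cones is necessary and sufficient for unique solvability, and uniqueness implies existence. Without regularity this implication fails for every $k\in(0,1)$. For bounded constraint sets with a sufficiently small Hausdorff–Lipschitz constant, existence follows from uniqueness for two-dimensional relaxations.

## 1. Introduction and statement of the problem.

A *quasi-variational inequality* asks for $\overline u\in H$ with

$$\overline u\in K(\overline u),\quad \langle x-\overline u,T(\overline u)\rangle\ge0\quad\forall x\in K(\overline u).\tag{1}$$

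Throughout, $H$ is a real Hilbert space with closed unit ball $B$, the mapping $K:H\rightrightarrows H$ has nonempty closed convex values, and $T:H\to H$ satisfies, for some $\alpha,\beta>0$,

$$\langle u-v,T(u)-T(v)\rangle\ge\alpha\|u-v\|^2,\quad\|T(u)-T(v)\|\le\beta\|u-v\|\quad\forall u,v.\tag{2}$$

For $0\le k<1$ let $\mathcal T_k$ be the class of all $T$ which satisfy (2) with $\alpha/\beta>k$.

When compactness is available, (1) is solved by topological fixed point theorems [2], [11]. To do without it, Noor and Oettli [11], Theorem 9, imposed on the metric projections the condition

$$\|P_{K(u)}(z)-P_{K(v)}(z)\|\le k\|u-v\|\quad\forall u,v,z,\tag{3}$$

and obtained a unique solution if $k+\sqrt{1-\alpha^2/\beta^2}<1$. Nesterov and Scrimali [10] showed that (3) gives a unique solution for every $T\in\mathcal T_k$. For translates of a fixed set, and the sharpness of such bounds, see [15].

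We ask which mappings $K$ have this last property. The obvious weakening of (3) is a Lipschitz condition for the Hausdorff distance,

$$d_H(K(u),K(v))\le\ell\|u-v\|\quad\forall u,v.\tag{4}$$

It will turn out that in infinite dimension (4) is not sufficient, however small $\ell>0$ is. On the other hand (3) is not necessary, even if $K$ may be replaced by any mapping which produces the same solutions.

To formulate the appropriate condition, set

$$F:=\{u\mid u\in K(u)\},\qquad M:=\{(u,p)\mid u\in F,\ \langle x-u,p\rangle\le0\ \ \forall x\in K(u)\}.$$

Then (1) reads $(\overline u,-T(\overline u))\in M$. The *angle condition* is

$$\langle u-v,p-q\rangle\ge-k\|u-v\|\,\|p-q\|\quad\forall(u,p),(v,q)\in M.\tag{5}$$

It is easily seen to express uniqueness for all $T\in\mathcal T_k$. The difficulty is to obtain existence from it. Models for such a conclusion are Minty's theorem [9] and the $P$-matrix theorem of linear complementarity [13]. But for $k>0$ the set $M$ need not be monotone, and invariance of domain is not available. Indeed, Ives and Preiss [4] showed that a continuous expansive self-mapping of $\ell^2$ need not be onto, even if its range has interior points.

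Section 2 contains the elementary facts about (3) and (5). Section 3 contains the main result: if $F$ is nonempty and closed, $K$ is regular on $F$, and $k<\sqrt8/3\approx0.94$, then (5) is equivalent to unique solvability for all $T\in\mathcal T_k$. Regularity means, locally, that $K(u)=\{x\mid G(u,x)\in C\}$, where $G$ is smooth in $x$, satisfies a constraint qualification, and is Lipschitz in $u$ with a constant below that of the qualification. The constraint derivatives may then be only Hölder continuous in $u$, and we compensate for this by a scaling argument based on Kirszbraun's theorem.

In Section 4 we show that (4) and (5) together, with arbitrarily small positive constants, do not give existence. In Section 5 we treat bounded values under (4) with $\ell<\alpha/\beta$, without regularity but with a different uniqueness hypothesis.

## 2. The angle condition.

Let $R:=\{u+p\mid(u,p)\in M\}$. This is the set of those $f$ for which (1) is solvable with $T(u)=u-f$. It contains $F$. The use of angles in the next statement is in the spirit of [12].

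**Proposition 1.** *Let $0\le k<1$.*

(a) *If (1) has at most one solution for every affine $T\in\mathcal T_k$, then (5) holds.*

(b) *If (5) holds, $T\in\mathcal T_k$, and $u,v$ solve (1) for $T-f$ and $T-f'$ respectively, then*

$$\|u-v\|\le\frac{1+k}{\alpha-k\beta}\,\|f-f'\|.\tag{6}$$

(c) *If (5) holds and $R=H$, then (1) has exactly one solution for every $T\in\mathcal T_k$.*

*Proof.* (a) Let $(u,p),(v,q)\in M$ violate (5). After multiplying $p,q$ by a positive number we have $\|q-p\|=\|u-v\|\ne0$. The angle $\vartheta$ between $u-v$ and $q-p$ satisfies $\cos\vartheta>k$. Let $O$ be the rotation through $\vartheta$, in the plane of these vectors, which takes $u-v$ to $q-p$ and fixes the orthogonal complement. Then $T(x):=O(x-v)-q$ satisfies (2) with $\alpha=\cos\vartheta$, $\beta=1$, and both $u$ and $v$ solve (1).

(b) Apply (5) with $p=f-T(u)$, $q=f'-T(v)$. This gives

$$\|f-f'\|\,\|u-v\|-\alpha\|u-v\|^2\ge-k\|u-v\|\big(\|f-f'\|+\beta\|u-v\|\big).$$

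(c) Set $T_s:=(1-s)I+sT$ for $0\le s\le1$. These mappings lie in $\mathcal T_k$, and (6) holds for them with a common constant. Suppose that the problem for $T_s-f$ has a solution $J_s(f)$ for every $f$, as is the case for $s=0$. The problem for $T_{s+h}-f$ is the equation $u=J_s(f-h(T(u)-u))$. Its right-hand side is a contraction for all $h$ below a bound independent of $s$. Finitely many steps lead to $s=1$. $\square$

We denote the support function of a set $C$ by $s_C$, and its normal cone by $N_C$. The following describes (3) without projections. For compact sets in $\mathbb R^n$, the Lipschitz constant occurring in it is known as the Demyanov distance; compare [3].

**Proposition 2.** *Let $C_1,C_2\subset H$ be nonempty, closed and convex. Then $\|P_{C_1}(z)-P_{C_2}(z)\|\le c$ for all $z$ if and only if $s_{C_1}$ and $s_{C_2}$ have the same domain and $\phi:=s_{C_1}-s_{C_2}$ is $c$-Lipschitz on it.*

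*Proof.* The function $\theta_i(z):=\sup_{x\in C_i}(\langle x,z\rangle-\frac12\|x\|^2)$ has gradient $P_{C_i}$, and $\theta_i(tp)/t\to s_{C_i}(p)$ as $t\to\infty$. If the projections differ by at most $c$, then $p\mapsto(\theta_1-\theta_2)(tp)/t$ is $c$-Lipschitz, and we pass to the limit.

Conversely, $p_i:=z-P_{C_i}(z)$ minimizes the strongly convex function $s_{C_i}+\frac12\|\cdot-z\|^2$. Adding the two minimality inequalities gives $\|p_1-p_2\|^2\le\phi(p_2)-\phi(p_1)\le c\|p_1-p_2\|$. $\square$

**Remark 1.** For $(u,p),(v,q)\in M$ and $\phi:=s_{K(u)}-s_{K(v)}$, condition (3) yields

$$\langle u-v,p-q\rangle\ge\phi(p)-\phi(q)\ge-k\|u-v\|\,\|p-q\|.$$

So (3) implies (5). For $k<1$ it also gives $R=H$, by Banach's theorem. Thus Proposition 1 contains the existence results of [11], Theorem 9, and of [10].

## 3. The regular case.

We call $K$ *regular* at $u_0\in F$ if there are an open ball $U$ around $u_0$, a Hilbert space $Y$, a closed convex set $C\subset Y$, a mapping $G:U\times U\to Y$, and constants $L\ge0$, $\sigma>\ell\ge0$, such that for all $u,v,x\in U$:

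(R1) $x\in K(u)$ if and only if $G(u,x)\in C$;

(R2) $G(u,\cdot)$ is Fréchet differentiable, and its derivative $G'(u,\cdot)$ is $L$-Lipschitz;

(R3) $\|G(u,x)-G(v,x)\|\le\ell\|u-v\|$;

(R4) $\|G'(u_0,u_0)^*\mu\|\ge\sigma\|\mu\|$ for all $\mu\in D$, where either $D=Y$, or $\dim Y<\infty$ and $D=\operatorname{dom}s_C$.

All these data may depend on $u_0$. We write $g(u):=G(u,u)$ and $A(u):=G'(u,u)$.

For finitely many active inequality constraints, (R4) is the Mangasarian–Fromovitz condition with constant $\sigma$. For $K(u)=u-S(u)+C$, with $I-S$ locally a contraction and $C$ any closed convex set, one takes $G(u,x)=x-u+S(u)$. A third class appears in Corollary 1.

**Theorem 1.** *For $K:H\rightrightarrows H$ and $0\le k<1$ assume that:*

(i) *$F$ is nonempty and closed;*

(ii) *$K$ is regular at every point of $F$;*

(iii) *either $k<\sqrt8/3$, or the mappings $A$ in* (ii) *are locally Lipschitz.*

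*Then the following are equivalent:*

(a) *(1) has at most one solution for every affine $T\in\mathcal T_k$;*

(b) *the angle condition (5) holds;*

(c) *(1) has exactly one solution for every $T\in\mathcal T_k$.*

*In that case the solutions satisfy (6).*

The proof rests on three lemmas. The letter $c$ denotes constants which may change from line to line.

**Lemma 1.** *Let $K$ be regular at $u_0$, and let $\ell<\ell'<\sigma'<\sigma$. For all $u,v,w$ near $u_0$ and all $\mu\in D$,*

$$\|A(u)-A(v)\|\le c\|u-v\|^{1/2},\tag{7}$$

$$\|A(u)^*\mu\|\ge\sigma'\|\mu\|,\qquad\|g(v)-g(w)-A(u)(v-w)\|\le\ell'\|v-w\|.\tag{8}$$

*For such $u$, one has $(u,p)\in M$ if and only if $g(u)\in C$ and $p\in A(u)^*N_C(g(u))$.*

*Proof.* Expand $G(u,\cdot)$ and $G(v,\cdot)$ at $x$ with an increment of length $s$. By (R2) and (R3),

$$s\,\|G'(u,x)-G'(v,x)\|\le2\ell\|u-v\|+Ls^2.$$

The choice $s=\|u-v\|^{1/2}$, together with (R2), shows that $G'$ is Hölder continuous with exponent $1/2$ near $(u_0,u_0)$. This gives (7) and the first part of (8). The second part follows from (R3) and the mean value inequality for $G(w,\cdot)-A(u)$.

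By (8), either $A(u)$ is onto, or $\dim Y<\infty$ and $N_C(g(u))\cap\ker A(u)^*=\{0\}$. In both cases Robinson's constraint qualification holds at a feasible $u$. Under this qualification, a local maximizer $u$ of $\langle p,\cdot\rangle$ subject to $G(u,\cdot)\in C$ has a multiplier $\mu\in N_C(g(u))$ with $p=A(u)^*\mu$; see [1], Theorem 3.9. Conversely, let $\mu\in N_C(g(u))$ and $x\in K(u)$. Since $K(u)$ is convex, $G(u,u+t(x-u))\in C$ for small $t>0$, and hence $\langle\mu,A(u)(x-u)\rangle\le0$. $\square$

We note two consequences of (5). For $(u,p),(v,q)\in M$ set $a:=u-v$, $b:=p-q$, and

$$\varrho:=\sqrt{1-k^2},\qquad\kappa:=\tfrac12(1+1/\varrho).$$

Then $\|a+b\|^2\ge\|a\|^2+\|b\|^2-2k\|a\|\|b\|$. The right-hand side is at least $\varrho^2\max(\|a\|,\|b\|)^2$. It is also at least $\varrho(\|b\|^2-\|a\|^2)$, because $(1+\varrho)(1-\varrho)=k^2$. Since $2\langle b,a+b\rangle=\|a+b\|^2+\|b\|^2-\|a\|^2$, we obtain

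$$\max(\|a\|,\|b\|)\le\varrho^{-1}\|a+b\|,\qquad\langle b,a+b\rangle\le\kappa\|a+b\|^2.\tag{9}$$

The next lemma says that holes in $R$, if there are any, become very small near $F$.

**Lemma 2.** *Let (5) hold, let $K$ be regular at $u_0$, and let $A$ be Hölder continuous near $u_0$ with exponent $\lambda\in(0,1)$. Set $\gamma:=1/(1-\lambda)$. Then*

$$\operatorname{dist}(f,R)\le c\operatorname{dist}(f,F)^\gamma\quad\text{for all }f\text{ near }u_0.\tag{10}$$

*Proof.* Let $d:=\operatorname{dist}(f,R)$ and $t:=\operatorname{dist}(f,F)$, so that $d\le t\le\|f-u_0\|$. We may assume $d>0$. Choose $(u,p)\in M$ with $\|f-u-p\|\le2d$, and $w\in F$ with $\|f-w\|\le2t$. Applying (9) to $(u,p)$ and $(w,0)$ we get $\|f-u\|\le ct$. All points used below lie within $ct$ of $f$, so Lemma 1 applies to them.

We freeze the derivative at $u$. For small $\mu\in Y$ define

$$\Gamma(\mu):=g(u)-g(f-A(u)^*\mu),\qquad j(\mu):=s_C(\mu)-\langle g(u),\mu\rangle.$$

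Then $j\ge0=j(0)$, the mapping $\Gamma$ is Lipschitz, and $\|\Gamma(0)\|\le c_0t$ with a constant $c_0>0$. If $\eta:=\mu-\mu'\in D$, then (8) gives

$$\langle\Gamma(\mu)-\Gamma(\mu'),\eta\rangle\ge\|A(u)^*\eta\|\big(\|A(u)^*\eta\|-\ell'\|\eta\|\big)\ge m\|\eta\|^2,\tag{11}$$

where $m:=\sigma'(\sigma'-\ell')$.

Let $r:=2c_0t/m$. Let $j_r$ equal $j$ on the ball $\|\mu\|\le r$ and $+\infty$ elsewhere. For small $\tau>0$ the self-mapping $\mu\mapsto\operatorname{prox}_{\tau j_r}(\mu-\tau\Gamma(\mu))$ of this ball has a fixed point $\mu$. This follows from Brouwer's theorem if $\dim Y<\infty$, and from (11) and Banach's theorem if $D=Y$. Thus $-\Gamma(\mu)\in\partial j_r(\mu)$. In particular $\mu\in D$ and $\langle\Gamma(\mu),\mu\rangle\le0$, so (11) with $\mu'=0$ gives $\|\mu\|\le r/2$. Therefore $-\Gamma(\mu)\in\partial j(\mu)$.

With $v:=f-A(u)^*\mu$ this means that $g(v)\in C$ and $\mu\in N_C(g(v))$. So $(v,q)\in M$ for $q:=A(v)^*\mu$. The error $\varepsilon:=\|f-v-q\|$ is at least $d$, and (9) gives $\|u-v\|\le(2d+\varepsilon)/\varrho\le3\varepsilon/\varrho$. Consequently

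$$\varepsilon=\|(A(u)-A(v))^*\mu\|\le ct\,\varepsilon^\lambda,$$

and $d\le\varepsilon\le ct^\gamma$. $\square$

We now show that holes cannot shrink this fast.

**Lemma 3.** *Let $M$ be nonempty and closed, and let (5) hold. Suppose that for some $\gamma>\kappa$ an estimate (10) holds near every $u_0\in F$. Then $R=H$.*

*Proof.* By (9), $R$ is closed, and $V(u+p):=p$, for $(u,p)\in M$, defines a Lipschitz mapping on $R$ which vanishes on $F$. Fix $\kappa'\in(\kappa,\gamma)$. Again by (9), for small $h_0>0$ the mapping $I+h_0V$ has on $R$ the Lipschitz constant

$$(1+2h_0\kappa+h_0^2/\varrho^2)^{1/2}\le1+h_0\kappa'.$$

By Kirszbraun's theorem [7], [8], a Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant. Extending $I+h_0V$, we obtain a Lipschitz extension of $V$ such that

$$\langle V(f)-V(f'),f-f'\rangle\le\kappa'\|f-f'\|^2\quad\forall f,f'\in H.$$

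Choose $h\in(0,1)$ with $(1-h)^\gamma<1-h\kappa'$, and then $\theta\in(1-h,1)$ with $\theta^\gamma<1-h\kappa'$. Set $\Phi:=I-hV$ and $d:=\operatorname{dist}(\cdot,R)$. For $(u,p)\in M$ we have $\Phi(u+p)=u+(1-h)p$. Since $M$ is a cone in its second argument, $\Phi(R)=R$. Moreover $\|\Phi(f)-\Phi(f')\|\ge(1-h\kappa')\|f-f'\|$. Hence

$$d(\Phi(f))\ge(1-h\kappa')\,d(f)\quad\forall f\in H.\tag{12}$$

We also have

$$\|V(\Phi(f))\|\le(1-h)\|V(f)\|+c\,d(f),\qquad\operatorname{dist}(f,F)\le\|V(f)\|+c\,d(f),\tag{13}$$

since both inequalities hold on $R$ and all terms are Lipschitz.

Fix $u_0\in F$. From (10) and (13) we get $d(f)\le c(\|V(f)\|+d(f))^\gamma$ near $u_0$. Now $\gamma>1$, and $d$ and $V$ vanish at $u_0$. So on a sufficiently small ball $U_0$ around $u_0$,

$$d(f)\le c\|V(f)\|^\gamma,\qquad\|V(\Phi(f))\|\le\theta\|V(f)\|.$$

As long as the iterates $f_n:=\Phi^n(f)$ lie in $U_0$, they satisfy $\|f_{n+1}-f_n\|\le h\theta^n\|V(f)\|$. If $f$ is close enough to $u_0$, they therefore never leave $U_0$. Then (12) gives

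$$d(f)\le(1-h\kappa')^{-n}d(f_n)\le c\Big(\frac{\theta^\gamma}{1-h\kappa'}\Big)^n\to0.$$

Thus $F\subset\operatorname{int}R$.

Finally let $(u,p)\in M$. Since $\Phi^n(u+p)\to u$, some $\Phi^n$ maps a neighbourhood of $u+p$ into $R$. By (12) this neighbourhood lies in $R$. So $R$ is nonempty, open and closed. $\square$

*Proof of Theorem 1.* In view of Proposition 1 we only have to show that (5) implies $R=H$.

The set $M$ is closed. Indeed, let $(u_n,p_n)\in M$ converge to $(u,p)$. Then $u\in F$, and Lemma 1, applied at $u$, gives $p_n=A(u_n)^*\mu_n$ with bounded $\mu_n\in N_C(g(u_n))$. A weak cluster point $\mu$ satisfies $\mu\in N_C(g(u))$ and $p=A(u)^*\mu$.

If $k<\sqrt8/3$, then $\kappa<2$, and by (7) we may use Lemma 2 with $\gamma=2$. If the mappings $A$ are locally Lipschitz, we may use it with any $\gamma>\kappa$. In both cases Lemma 3 applies. $\square$

**Remark 2.** The exponent in (7) cannot be improved under (R2) and (R3). Consider a scalar term $|u|\,\chi(x/\sqrt{|u|})$, where $\chi$ is smooth with compact support and $\chi'(0)\ne0$. We do not know whether the bound $\sqrt8/3$ in (iii) is needed.

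**Corollary 1.** *Let $K(u)=K_0(u)+\rho B$, where $\rho>0$ and $K_0$ has nonempty closed convex values and satisfies (4) with $\ell<1$. Then for $0\le k<\sqrt8/3$ the statements* (a), (b), (c) *of Theorem 1 are equivalent.*

*Proof.* Set $G(u,x):=\operatorname{dist}(x,K_0(u))-\rho$. Then $F=\{u\mid G(u,u)\le0\}$ is closed. It is nonempty, since the step $u\mapsto P_{K_0(u)}(u)$ multiplies $\operatorname{dist}(u,K_0(u))$ by at most $\ell$.

If $G(u_0,u_0)=0$, then near $(u_0,u_0)$ the gradient of $G(u,\cdot)$ is the unit vector in the direction $x-P_{K_0(u)}(x)$. It is Lipschitz in $x$, uniformly in $u$. So (R1)–(R4) hold with $C=(-\infty,0]$ and $\sigma=1$. If $G(u_0,u_0)<0$, then $K$ is regular at $u_0$ with $Y=\{0\}$. $\square$

The next example shows that Corollary 1 reaches problems which cannot be rewritten so as to satisfy (3). For it, and for Example 2, fix a unit vector $e$ and $0<\delta\le1/2$, and set

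$$\Sigma:=\{n\mid\|n\|=1,\ \|n-e\|\le2\delta\},\qquad W_\delta:=\{x\mid\langle x,n\rangle\ge0\ \ \forall n\in\Sigma\}.$$

On $\Sigma$ we have $\langle e,n\rangle\ge1/2$. Hence $e\in\operatorname{int}W_\delta$, and a translation along $e$ shows that

$$d_H(a+W_\delta,b+W_\delta)\le2\sup_{n\in\Sigma}|\langle a-b,n\rangle|.\tag{14}$$

**Example 1.** Let $H=\mathbb Re\oplus Y$, where $Y\ne\{0\}$ is a complex Hilbert space regarded as a real one. Write $u=y+se$, and set

$$\nu(y):=\frac{(i+\|y\|)\,y}{1+\|y\|^2},\qquad n(y):=\frac{e+\delta\nu(y)}{\|e+\delta\nu(y)\|},\qquad K(u):=y-n(y)-W_\delta+B.$$

The mapping $\nu$ is Lipschitz, and $\|\nu\|\le1$. It is monotone: with $r=\|y\|>0$, $h_1=\langle h,y\rangle/r$ and $h_2=\langle h,iy\rangle/r$, differentiation gives

$$\langle\nu'(y)h,h\rangle\ge r(1+r^2)^{-2}\big(2h_1^2-2rh_1h_2+(1+r^2)h_2^2\big)\ge0.$$

By (14), $K$ has the form required in Corollary 1, with $\ell=O(\delta)$.

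The set $M$ consists of the pairs $(u,p)=(y+se,\,a(e+\delta\nu(y)))$ with $s\le0\le a$ and $as=0$. For two such pairs with $a\ge a'$,

$$\langle u-u',p-p'\rangle\ge\delta(a-a')\langle\nu(y),y-y'\rangle+\delta a'\langle\nu(y)-\nu(y'),y-y'\rangle\ge-\delta\|u-u'\|\,\|p-p'\|.$$

*So for small $\delta$, problem (1) is uniquely solvable for every $T\in\mathcal T_\delta$.*

Suppose now that $K'$ gives the same solutions as $K$ for all $T(u)=u-f$, and satisfies (3) with a constant $k'$. Then $K'$ has the same set $M$. Take points $y_0,\dots,y_N=y_0$ in $Y$ and $p_j:=e+\delta\nu(y_j)$. We have

$$\langle y_j,p_{j+1}-p_j\rangle\le s_{K'(y_j)}(p_{j+1})-s_{K'(y_j)}(p_j).$$

We add these inequalities, subtract the corresponding telescoping sum for $K'(0)$, and use Proposition 2. The result is

$$\sum_j\langle y_j,p_{j+1}-p_j\rangle\le k'\sum_j\|y_j\|\,\|p_{j+1}-p_j\|.$$

Let the points run clockwise along the circle $\|y\|=r$ in a complex line, with mesh tending to zero. We obtain $k'\ge(1+r^2)^{-1/2}$ for every $r>0$. *Hence $k'\ge1$.*

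## 4. Nonexistence results.

We first show that the assumptions of Corollary 1 do not by themselves give existence.

**Example 2.** Let $e,e_1,e_2,\dots$ be orthonormal, and let $B_0$ be the unit ball of the closed span of the $e_j$. The mapping

$$\chi(y):=(1-\|y\|)e_1+\sum_j\langle y,e_j\rangle e_{j+1},$$

a variant of Kakutani's [5], is a $\sqrt2$-Lipschitz self-mapping of $B_0$ without fixed points. Set

$$y(u):=\chi(P_{B_0}(u/\delta)),\quad n(u):=\delta y(u)+\sqrt{1-\delta^2\|y(u)\|^2}\,e,\quad K(u):=2n(u)+W_\delta+B.$$

Then $n(\cdot)$ is $2$-Lipschitz with values in $\Sigma$. For $n_1,n_2,n\in\Sigma$,

$$|\langle n_1-n_2,n\rangle|=|\langle n_1-n_2,n-\tfrac12(n_1+n_2)\rangle|\le4\delta\|n_1-n_2\|.$$

By (14), $K$ is as in Corollary 1 with $\ell=32\delta$, once $\delta<1/32$. Clearly $P_{K(u)}(0)=n(u)$. A solution of (1) for $T=I$ would satisfy $u=n(u)$, and hence $y(u)=\chi(y(u))$. So there is none.

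Nor does the angle condition give existence when regularity is dropped.

**Theorem 2.** *Let $H$ be separable and infinite-dimensional, and let $0<k<1$. There is a mapping $K:H\rightrightarrows H$ with nonempty closed convex values such that:*

(i) *(4) holds with $\ell=k$, and $F$ is nonempty, closed and convex;*

(ii) *(1) has at most one solution for every $T\in\mathcal T_k$;*

(iii) *for some $e\in H$, (1) has no solution with $T(u)=u-e$.*

This is a phenomenon of the kind found in [4], but here the deviation from monotonicity has to be arbitrarily small. We use a bounded, Hölder continuous modification of a vector $z$ which records a prescribed direction $\xi$. Let $Z:=L^2(0,1;\ell^2)$, and let $\mathbb S$ be the unit sphere of $\ell^2$.

**Lemma 4.** *There is $b:Z\times\mathbb S\to Z$ such that, with $\Theta(z,\xi):=z+b(z,\xi)$,*

$$\|b(z,\xi)\|\le2,\qquad\|\Theta(z,\xi)\|=\max(\|z\|,1),\tag{15}$$

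$$\|b(z,\xi)-b(z',\xi')\|\le9\|z-z'\|^{1/4}+\|\xi-\xi'\|,\tag{16}$$

$$\|a\Theta(z,\xi)-a'\Theta(z',\xi')\|\ge\min(a,a')\sqrt{1-\langle\xi,\xi'\rangle^2}\quad\forall a,a'\ge0.\tag{17}$$

*Proof.* Set $w(t):=\big(|z(t)|^2+(1-\|z\|^2)_+\big)^{1/2}$, and choose $\tau\le1$ with $\int_0^\tau w^2=1$. Define

$$b(z,\xi):=(w\xi-z)\,1_{(0,\tau)}.$$

This does not depend on the choice of $\tau$, and (15) is immediate.

For the rest we may assume $\tau\le\tau'$. On $(0,\tau)$ we have $|aw\xi-a'w'\xi'|\ge aw\sqrt{1-\langle\xi,\xi'\rangle^2}$, which gives (17).

In (16) we may assume $d:=\|z-z'\|\le1$. Then $\eta:=\|w-w'\|\le d+\sqrt{2d}\le3\sqrt d$. The interval $(0,\tau)$ contributes at most $\|\xi-\xi'\|+\eta+d$ to the norm in (16). Since

$$\int_\tau^{\tau'}w'^2=1-\int_0^\tau w'^2\le2\eta,$$

the interval $(\tau,\tau')$ contributes at most $2\sqrt{2\eta}$. Adding gives (16). $\square$

*Proof of Theorem 2.* Write $H=\mathbb Re\oplus Y$, where $\|e\|=1$ and $Y$ is the Hilbert sum of copies $Y_0,Y_1,\dots$ of $Z$. By Schoenberg's theorem [14] the kernel $\exp(-\|y-y'\|^2)$ is positive definite. So there is $\xi:Y\to\mathbb S$ with

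$$\langle\xi(y),\xi(y')\rangle=\exp(-\|y-y'\|^2),$$

and $\xi$ is $\sqrt2$-Lipschitz. Let $\delta:=k/2$, choose $\theta\in[\frac12,1)$ with $100\sqrt{1-\theta^2}\le\delta$, and set

$$\varepsilon_j:=\tfrac\delta2\sqrt{1-\theta^2}\,\theta^j,\qquad r_j:=256^{-j}.$$

For $y=(y_j)\in Y$ define

$$\varphi(y):=\sum_j\frac{\varepsilon_j\|y_j\|^2}{2r_j},\qquad N_j(y):=\varepsilon_jb\Big(\frac{y_j}{r_j},\xi\Big(\frac y{r_j}\Big)\Big),\qquad\Psi_j(y):=\varepsilon_j\Theta\Big(\frac{y_j}{r_j},\xi\Big(\frac y{r_j}\Big)\Big).$$

The function $\varphi$ is convex and lower semicontinuous, with dense domain. The mapping $N=(N_j):Y\to Y$ is continuous, and $\|N\|\le\delta$. Moreover $\partial\varphi(y)+N(y)$ equals $\{\Psi(y)\}$ if $\Psi(y):=(\Psi_j(y))$ belongs to $Y$, and is empty otherwise.

*The constraint mapping.* Set

$$h_y(x):=\sup_{v\in Y}\big(\langle x-y,N(v)\rangle-\delta\|y-v\|\big),$$

$$K(y+se):=\{x+te\mid x\in Y,\ t+\varphi(x)+h_y(x)\le0\}.$$

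The function $h_y(x)$ is convex and continuous in $x$, it is $2\delta$-Lipschitz in $y$, and $h_y(y)=0$. Hence (i) holds, with $F=\{y+se\mid s+\varphi(y)\le0\}$.

In the supremum, points with $\|v-y\|>2\|x-y\|$ give less than $v=y$. As $N$ is continuous, $h_y$ is therefore differentiable at $y$ with gradient $N(y)$. Let $u=y+se\in F$. A normal to $K(u)$ at $u$ which is orthogonal to $e$ must vanish, because $\operatorname{dom}\varphi$ is dense. So every $(u,p)\in M$ with $p\ne0$ has the form

$$s=-\varphi(y),\qquad p=a(e+\Psi(y)),\qquad a>0,\quad\Psi(y)\in Y.\tag{18}$$

*Uniqueness.* We verify (5) for $(u,p),(u',p')\in M$, where $a:=\langle p,e\rangle\ge a':=\langle p',e\rangle$. We may assume $a>0$. The vector $e+\Psi(y)-N(y)$ is normal to the convex set $F$ at $u$, and $a-a'\le\|p-p'\|$. Hence

$$\langle u-u',p-p'\rangle\ge-\delta\|u-u'\|\,\|p-p'\|+a'\langle\Psi(y)-\Psi(y'),y-y'\rangle.\tag{19}$$

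The last term is absent if $a'=0$ or $y=y'$. Otherwise let $d:=\|y-y'\|$, and let $m$ be the least index with $r_m\le d$. Put $E_j:=\langle\Psi_j(y)-\Psi_j(y'),y_j-y_j'\rangle$.

From $\|b\|\le2$ and $t^2-4t\ge-4$ we get $E_j\ge-4\varepsilon_jr_j$. So $\sum_{j\ge m}E_j\ge-5\varepsilon_md$. For $j<m$ we have $d<r_{m-1}$, and (16) gives

$$E_j\ge-11\,\varepsilon_jd\,(d/r_j)^{1/4}\ge-11\cdot2^{m-j}\,4^{j+1-m}\,\varepsilon_md.$$

Altogether $\sum_jE_j\ge-50\,\varepsilon_md$.

On the other hand, for every $j\ge m$ the inner product of $\xi(y/r_j)$ and $\xi(y'/r_j)$ lies in $[0,\frac12]$. So (17) gives

$$\|p-p'\|\ge\frac{a'}2\Big(\sum_{j\ge m}\varepsilon_j^2\Big)^{1/2}=\frac{a'\varepsilon_m}{2\sqrt{1-\theta^2}}.$$

The last term of (19) is therefore at least $-100\sqrt{1-\theta^2}\,d\,\|p-p'\|$, hence at least $-\delta\|u-u'\|\,\|p-p'\|$. This proves (5), and (ii) follows from Proposition 1.

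*Nonexistence.* Suppose that $u+p=e$ with $(u,p)\in M$. Since $e\notin F$, we have (18), and $y+a\Psi(y)=0$. By (15),

$$\|y_j\|=a\varepsilon_j\max(\|y_j\|/r_j,1)\quad\forall j.$$

This forces $a\varepsilon_j\le r_j$ for all $j$, which is false for large $j$. $\square$

## 5. Complementarity problems.

For bounded values, regularity can be dispensed with if uniqueness is tested by varying the constraints instead of the operator. Given a closed convex cone $W$, let $(P_W)$ denote problem (1) with $K(u)+W$ in place of $K(u)$. Set $S(u):=u-K(u)$ and $W^*:=\{q\mid\langle x,q\rangle\ge0\ \forall x\in W\}$. As observed in [11], a solution $\overline u$ of $(P_W)$ yields a solution of the quasi-complementarity problem

$$\overline x\in W\cap S(\overline u),\quad T(\overline u)\in W^*,\quad\langle\overline x,T(\overline u)\rangle=0.$$

We call $W$ a *wedge* if $W^*$ is generated by at most two vectors.

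**Theorem 3.** *For $K:H\rightrightarrows H$ and a fixed $T:H\to H$ assume that:*

(i) *$T$ satisfies (2);*

(ii) *$K$ has nonempty, bounded, closed, convex values, and satisfies (4) with $\ell<\alpha/\beta$;*

(iii) *$(P_W)$ has at most one solution for every wedge $W$.*

*Then $(P_W)$ has exactly one solution for every closed convex cone $W$. In particular, so has (1).*

*Proof.* By (2), $T$ is a bi-Lipschitz bijection of $H$. Define

$$\psi(p,q):=\max\{\langle x,q\rangle\mid x\in S(T^{-1}p)\}.$$

This function is jointly continuous, and sublinear in $q$. Let $Q:=W^*$. By separation, $T^{-1}p$ solves $(P_W)$ if and only if

$$p\in Q,\qquad\psi(p,p)\le0\le\psi(p,q)\quad\forall q\in Q.$$

We then say that $p$ solves $Q$. Two solutions of $Q$ also solve the cone which they generate, so (iii) gives uniqueness. From (i) and (ii) we have

$$\psi(p,p)\ge\psi(0,p)+m\|p\|^2,\qquad m:=(\alpha-\ell\beta)/\beta^2.\tag{20}$$

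If $Q_0:=\{q\in Q\mid\psi(0,q)<0\}$ is empty, then $0$ solves $Q$. Assume it is not. For $q\in Q_0$ the function $t\mapsto\psi(tq,q)$ is negative at $0$, and by (20) it is positive for $t>-\psi(0,q)/(m\|q\|^2)$. Each positive zero gives a solution of the ray through $q$. So there is exactly one such zero $t$, and we set $\pi(q):=tq$. Since $t$ is unique and locally bounded, $\pi$ is continuous on $Q_0$.

Let $E\subset H$ be a finite-dimensional subspace. Assign to $p\in E$ the subdifferential at $p$ of $\psi(p,\cdot)|_E$. This mapping is upper semicontinuous with nonempty compact convex values, and its elements $x$ satisfy $\langle x,p\rangle=\psi(p,p)$, which is positive for large $\|p\|$. For such a mapping the complementarity problem over the cone $Q\cap E$ is solvable; see [11], Corollary 1. This gives a solution $p_E$ of $Q\cap E$.

By (20), $m\|p_E\|^2\le-\psi(0,p_E)$, so the net $(p_E)$ is bounded. Fix $q_0\in Q_0$. For $E\ni q_0$ we have $\psi(p_E,q_0)\ge0>\psi(0,q_0)$, so $\|p_E\|\ge r>0$ with $r$ independent of $E$. A weak cluster point $\overline p$ of the net therefore satisfies $\psi(0,\overline p)\le-mr^2$, and lies in $Q_0$.

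We finish with Minty's device, as it is used for pseudomonotone mappings [6]. Let $q\in Q_0$, and choose $x\in S(T^{-1}\pi(q))$ with $\langle x,q\rangle=0$. Suppose that $\langle x,p_E\rangle>0$ for some $E\ni q$. Then $\pi(q)$ and $p_E$ are distinct solutions of the cone generated by $q$ and $p_E$, contrary to (iii). Hence $\langle x,\overline p\rangle\le0$.

Apply this to $q=\overline p+sw$, where $w\in Q$ and $s>0$ is small. It gives $\langle x,w\rangle\ge0$, and so $\psi(\pi(\overline p+sw),w)\ge0$. Letting $s\to0$ we see that $\pi(\overline p)$ solves $Q$. $\square$

**Remark 3.** If $K$ has bounded values and satisfies (3) with $k<\alpha/\beta$, then by Proposition 2 every $K(\cdot)+W$ satisfies (3) as well. Assumptions (ii) and (iii) are then fulfilled.
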